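# Limits of Sound Value Iteration for Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration (SVI) obtains lower and upper bounds on reachability values from a single pair of step-bounded strategies. Azeem, Křetínský and Weininger extended it to stochastic games and to systems with end components. We show how far this extension can be improved.

First, we construct games with $n$ unknown states on which bounded value iteration (BVI) reaches precision $\varepsilon\le 1/12$ in four iterations, while SVI needs $\Omega(2^n\log(1/\varepsilon))$. This holds for every choice of deterministic actions, delays and global bounds that keeps the bounds valid in each iteration. In contrast, on Markov decision processes without end components and with values bounded away from 0 and 1, SVI without delays takes at most twice as long as BVI at a proportionally finer precision.

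Second, the published algorithm for end components is unsound. On a game with six unknown states, it returns less than $\varepsilon$ for a value of at least $1-\varepsilon$.

Finally, we give a sound replacement. It stops within $O(p^{-n}\log(1/\varepsilon))$ iterations if all positive transition probabilities are at least $p\le 1/2$. For fixed $p$, this matches our lower bound up to a constant factor.

## 1 Introduction

*Value iteration (VI)* is the standard numerical method for Markov decision processes (MDPs) and stochastic games (SGs) [5]. On its own it does not report its error, so several variants add a stopping criterion. *Bounded value iteration (BVI)* [3, 7, 9] runs two independent iterations, one from below and one from above.

*Sound value iteration (SVI)*, due to Quatmann and Katoen [12], follows one pair of strategies instead. It computes the probability $\mathsf{reach}$ of hitting the target within $k$ steps and the probability $\mathsf{stay}$ of being undecided after them. If all unknown values lie in $[l,u]$ and the strategies are chosen suitably, the value lies between $\mathsf{reach}+\mathsf{stay}\cdot l$ and $\mathsf{reach}+\mathsf{stay}\cdot u$. The bounds $l,u$ come from a geometric series, which can resolve a slow probabilistic cycle at once. On Markov chains, SVI never needs more iterations than BVI with the same initial bounds [12, Sec. 3.4].

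Azeem, Křetínský and Weininger [1] extend SVI to SGs. For *end components (ECs)* they introduce best-exit sets and a delay action, and they also propose a topological refinement. They give no bound on the number of iterations. One may therefore hope that better strategies, exits or bounds make SVI competitive with BVI on all games. In this paper, **we show that no such choice does, and we determine the best worst-case iteration count that SVI can have.**

First, we consider games without ECs. A Maximizer action must preserve the upper bound and a Minimizer action the lower bound. In our example this forbids both players to end the play, so the common Markov chain runs for exponentially long. In BVI, each of the two iterations is cut short by one of the players.

Second, we consider ECs. SVI must not tighten $u$ so far that an earlier choice of action becomes suboptimal, and the *decision value* of [12] guards against this. However, it compares only actions of the same state, whereas a best exit is selected among actions of different states. We show that this omission makes the algorithm of [1] unsound, and we repair it.

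*Our results* are the following.

- We prove an exponential lower bound for all *sound runs* of SVI (Def. 2.1), on strongly connected games without ECs that BVI approximates in four iterations (Thm. 3.2). On MDPs without ECs whose values are bounded away from 0 and 1, no such gap exists for runs without delays (Thm. 3.1).
- We show that the algorithm of [1, Sec. 4] can have error arbitrarily close to 1 (Thm. 4.2).
- We give a sound SVI for all SGs (Thm. 4.4). For a fixed lower bound on the transition probabilities, its worst-case iteration count is optimal among sound runs up to a constant factor (Thm. 4.5, Cor. 4.6).

The closest quantitative work is by Ibsen-Jensen and Miltersen [8]. They show that waiting for consecutive heads of a fair coin is the worst case for a one-sided VI. We use their chain in both of our bounds, and it is well known that such chains slow down VI. What is new is that SVI is forced through the chain when BVI is not, and that SVI with ECs can match the chain's rate. Our selection of exits borrows from the orderings of Gimbert and Horn [6] and the widest paths of Phalakarn et al. [11].

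Our lower bound concerns SVI, **not** the complexity of solving games. Methods of other kinds have better guarantees, see [4] for Markov chains and the preprint [10] for games. Our counterexamples concern the algorithm as specified in [1]; we have not examined its prototype implementation.

## 2 Preliminaries

An SG has a finite set $S$ of states, each owned by Maximizer or Minimizer. A state $s$ has a finite non-empty set $\mathsf{Av}(s)$ of actions, and each action $a$ has a distribution $\delta(s,a,\cdot)$ over $S$. For $f\colon S\to\mathbb R$ we write $f(s,a)=\sum_{s'}\delta(s,a,s')f(s')$. Functions are compared pointwise.

The *value* $V(s)$ is the probability of reaching the target set $F$ from $s$ under optimal play. The *sinks* $Z$ are the states with no path to $F$. We take the states of $F\cup Z$ to be absorbing. The remaining states are *unknown*. They form the set $S^?$, and $n=|S^?|$. In an MDP, one player owns all unknown states. Our examples have one target $\mathsf f$ and one sink $\mathsf z$.

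An action *leaves* a set $T$ if it has a successor outside $T$. An *EC* is a non-empty set $T$ in which every state has an action that does not leave $T$, and which is strongly connected by such actions. An *exit* of $T$ is a pair $(s,a)$ where $s\in T$ belongs to Maximizer and $a$ leaves $T$.

### 2.1 Bounded value iteration

The Bellman operator $\mathcal B$ sets $\mathcal Bf$ to 1 on $F$ and to 0 on $Z$. On an unknown state, $\mathcal Bf(s)$ is $\max_a f(s,a)$ or $\min_a f(s,a)$, according to the owner. We use two standard facts [5, 9]:

- $V$ is the least fixpoint of $\mathcal B$ on $[0,1]^S$. Hence $\mathcal BW\le W$ implies $V\le W$ for $W\in[0,1]^S$.
- If $S^?$ contains no EC, the fixpoint is unique.

Let $L_0$ and $U_0$ be the indicator functions of $F$ and $F\cup S^?$. On games without ECs, BVI computes $L_k=\mathcal B^kL_0$ and $U_k=\mathcal B^kU_0$. The first sequence increases, the second decreases, and $L_k\le V\le U_k$. BVI *reaches precision* $\varepsilon$ when $U_k-L_k<2\varepsilon$.

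### 2.2 Sound value iteration

SVI stores a *pair* $(\mathsf{reach}^k(s),\mathsf{stay}^k(s))$ for each state. For a number $b$, put
$$\mathsf{est}^k_b=\mathsf{reach}^k+b\cdot\mathsf{stay}^k .$$
The next definition keeps the update and the invariant of [1], and leaves all choices free.

**Definition 2.1 (Sound run).** In a *run*, targets always have the pair $(1,0)$ and sinks $(0,0)$. Unknown states start with $(0,1)$. In iteration $k+1$, each unknown state $s$ either *plays* an action $a$ and receives the pair $(\mathsf{reach}^k(s,a),\mathsf{stay}^k(s,a))$, or *delays* and keeps its pair. The run also specifies bounds $l_k,u_k\in[0,1]$.

The run is *sound* if for all $k$ and all $s\in S^?$,
$$l_k\le V(s)\le u_k\qquad\text{and}\qquad \mathsf{est}^k_{l_k}(s)\le V(s)\le \mathsf{est}^k_{u_k}(s). \tag{1}$$
It *reaches precision* $\varepsilon$ in iteration $k$ if $\mathsf{stay}^k(s)(u_k-l_k)<2\varepsilon$ for all $s\in S^?$.

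The choices in a sound run may depend on the whole game, including $V$. An SVI algorithm stops when it reaches the precision and returns $\mathsf{est}^k_{(l_k+u_k)/2}$.

For games without ECs, the algorithm of [1, Sec. 3] starts with $l_0=0$, $u_0=1$ and never delays. It plays *greedily*: in iteration $k+1$, Maximizer maximizes $\mathsf{est}^k_{u_k}(s,a)$ and Minimizer minimizes $\mathsf{est}^k_{l_k}(s,a)$.

Suppose that $e=(s,a)$ is chosen, and that an alternative $e'=(s,a')$ has $\mathsf{stay}^k(e')<\mathsf{stay}^k(e)$. Their estimates coincide when $b$ equals the *decision value*
$$\frac{\mathsf{reach}^k(e')-\mathsf{reach}^k(e)}{\mathsf{stay}^k(e)-\mathsf{stay}^k(e')}. \tag{2}$$
Let $d^u_k$ be the largest decision value of Maximizer in iterations $1,\dots,k$, or $-\infty$ if there is none. Let $d^l_k$ be the smallest one of Minimizer, or $+\infty$.

The *ratio* of a state is $\rho^k(s)=\mathsf{reach}^k(s)/(1-\mathsf{stay}^k(s))$. If $\mathsf{stay}^k<1$ everywhere, the bounds become
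$$u_k=\min\Big(u_{k-1},\max\big(d^u_k,\max_{s\in S^?}\rho^k(s)\big)\Big),\qquad l_k=\max\Big(l_{k-1},\min\big(d^l_k,\min_{s\in S^?}\rho^k(s)\big)\Big). \tag{3}$$
Otherwise they are unchanged.

## 3 A lower bound for stochastic games without end components

We first show that with one player, soundness makes SVI keep pace with BVI. We then show that with two players, soundness can prevent this.

### 3.1 One player

**Theorem 3.1.** *Consider an MDP without ECs in $S^?$ whose unknown states have values in $[\mu,1-\mu]$, where $\mu>0$. If BVI reaches precision $\mu\varepsilon/2$ in $k$ iterations, then every sound run without delays reaches precision $\varepsilon$ within $2k$ iterations.*

*Proof.* Let $\gamma=\max_s(U_k(s)-L_k(s))<\mu\varepsilon$. Let $P_j$ be the stochastic matrix of the actions played in iteration $j$, and let $Q=P_{2k}\cdots P_{k+1}$. Then $\mathsf{stay}^{2k}=Q\,\mathsf{stay}^k\le Q\mathbf 1_{S^?}$.

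Suppose that the player is Maximizer. Since $\mathcal B$ is monotone and maximizes over all actions, we have $\mathsf{reach}^k+\mathsf{stay}^k=P_k\cdots P_1U_0\le U_k$, and likewise $QU_0\le U_k\le V+\gamma$. By (1),
$$V\le \mathsf{reach}^{2k}+\mathsf{stay}^{2k}\le QU_k\le QV+\gamma .$$
As $U_0-V\ge\mu\mathbf 1_{S^?}$, we obtain $\mu\,Q\mathbf 1_{S^?}\le QU_0-QV\le2\gamma$.

If the player is Minimizer, then $QL_0\ge L_k\ge V-\gamma$ and $V\ge\mathsf{reach}^{2k}\ge QL_k\ge QV-\gamma$. Hence $\mu\,Q\mathbf 1_{S^?}\le QV-QL_0\le 2\gamma$.

In both cases $\mathsf{stay}^{2k}\le2\gamma/\mu<2\varepsilon$. ∎

### 3.2 Two players

Let $n\ge4$, $0<p\le1/2$ and $0<\eta\le1/12$. The game $H(n,p,\eta)$ has unknown states $s_1,\dots,s_n$. Maximizer owns those of odd index and Minimizer the others.

| State | Action | Transitions |
|---|---|---|
| $s_i$, $i\le n-2$ odd | go | $s_{i+1}$ with probability $p$, otherwise $s_2$ |
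| $s_i$, $i\le n-2$ even | go | $s_{i+1}$ with probability $p$, otherwise $s_1$ |
| $s_{n-1}$ | go | $s_n$ with probability $1/2$, otherwise $\mathsf z$ |
| $s_n$ | go | $\mathsf f$ with probability $1/2$, otherwise $s_1$ |
| $s_i$, $i\le n-1$ odd | quit | $\mathsf f$ with probability $1/3-\eta$, otherwise $\mathsf z$ |
| $s_i$, $i\le n-1$ even | quit | $\mathsf f$ with probability $1/3+\eta$, otherwise $\mathsf z$ |

The set $S^?$ is strongly connected. It contains no EC: an EC containing $s_i$ with $i\le n-2$ must contain $s_{i+1}$, and all actions of $s_{n-1}$ and $s_n$ leave $S^?$. The unique fixpoint of $\mathcal B$ is
$$V(s_1)=\dots=V(s_{n-1})=\tfrac13,\qquad V(s_n)=\tfrac23,$$
and $V(s,\mathrm{go})=V(s)$ for all unknown $s$. The game is a war of attrition: either player can end it, at a loss of $\eta$.

**Theorem 3.2.** *On $H(n,p,\eta)$, BVI satisfies $U_4-L_4\le2\eta$. For $0<\varepsilon<1/6$, every sound run needs at least*
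$$\tfrac12\,p^{-(n-3)}\ln\frac1{6\varepsilon}$$
*iterations to reach precision $\varepsilon$. This lower bound also holds if the actions quit are deleted.*

*Proof.* *BVI.* Call $s$ *upper-good* if $U_k(s)\le V(s)+\eta$, and *lower-good* if $L_k(s)\ge V(s)-\eta$. Both properties persist as $k$ grows.

After one iteration, quit makes the Minimizer states among $s_1,\dots,s_{n-1}$ upper-good and the Maximizer states among them lower-good. A Maximizer state becomes upper-good one iteration after all its go-successors are upper-good, and dually for Minimizer. For $i\le n-2$, all go-successors of $s_i$ belong to the opponent. So these $s_i$ have both properties after two iterations. Then $s_n$ has both after three iterations, and $s_{n-1}$ after four.

*Sound runs.* If Maximizer plays quit in $s_i$, the state receives the pair $(1/3-\eta,0)$. Its upper estimate is then below $V(s_i)$ for every $u_k$, which violates (1). Likewise, quit by Minimizer violates the lower estimate. So a sound run only plays go or delays.

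Let $t_k(s)$ be the probability of being in $S^?$ after $k$ steps from $s$ when go is always played. We claim that $\mathsf{stay}^k\ge t_k$. This holds for $k=0$. In iteration $k+1$, playing go yields at least $t_k(s,\mathrm{go})=t_{k+1}(s)$, and delaying yields at least $t_k(s)\ge t_{k+1}(s)$.

Under go, a play from $s_1$ must visit $s_{n-1}$ before it leaves $S^?$. Each visit to $s_2$ starts an attempt to walk straight to $s_{n-1}$. The attempts succeed independently with probability $p^{n-3}$, and a failed attempt leads back to $s_2$. At most $k$ attempts start within $k$ steps, so $t_k(s_1)\ge(1-p^{n-3})^k$.

By (1), $u_k-l_k\ge1/3$. Precision $\varepsilon$ therefore requires $(1-p^{n-3})^k<6\varepsilon$. The claim follows from $-\ln(1-x)\le2x$ for $0\le x\le1/2$. ∎

With $p=1/2$ and $\eta=\varepsilon/2$, BVI stops within four iterations, while every sound run needs at least $2^{n-4}\ln(1/(6\varepsilon))$. The values lie in $[1/3,2/3]$, and $\eta$ can be arbitrarily small. Hence Thm. 3.1 fails for games with any factor in place of 2 and any rescaling of the precision.

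## 4 Systems with end components

We now show that the treatment of ECs in [1] is unsound. We then give a sound treatment that matches the lower bound of Sec. 3.

### 4.1 Best exits can invalidate the bounds

The algorithm of [1, Sec. 4.3] changes that of Sec. 2.2 in three ways.

1. In each maximal EC, the exits that maximize $\mathsf{est}^k_{u_k}$ are selected. Their states are removed, and the selection is repeated in the maximal ECs that remain. The selected exits replace the greedy choice in their states. ECs without exits become sinks.
2. A Maximizer state $s$ delays if its action $a$ has $\mathsf{est}^k_{u_k}(s,a)>\mathsf{est}^k_{u_k}(s)$.
3. The bounds are not updated in an iteration in which some state delays.

Decision values still compare only actions of one state.

**Example 4.1.** Take two Maximizer states $x,y$, each with an action $a$ that moves to the other. Action $b$ of $x$ moves to $x,\mathsf f,\mathsf z$ with probabilities $0.5,0.2,0.3$. Action $b$ of $y$ moves to $\mathsf f$ and $\mathsf z$ with probability $0.5$ each. Both states have value $0.5$.

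In the first two iterations, the exit $(x,b)$ has estimates $0.7$ and $0.55$, so it beats $(y,b)$. State $y$ plays $a$, and no state delays.

| $k$ | Pair of $x$ | Pair of $y$ | $d^u_k$ | $[l_k,u_k]$ |
|---|---|---|---|---|
| 1 | $(0.2,\,0.5)$ | $(0,\,1)$ | $0.5$ | $[0,1]$ |
| 2 | $(0.3,\,0.25)$ | $(0.2,\,0.5)$ | $0.6$ | $[0.4,0.6]$ |

The upper estimate of $x$ is now $0.3+0.25\cdot0.6=0.45<V(x)$. For $\varepsilon=0.06$, the algorithm stops here and returns $0.425$, an error of $0.075$.

This contradicts both theorems of [1, Sec. 4.3.3], already for MDPs. In the example, $l_2$ and $u_2$ are still valid. In the next construction the wrong estimate feeds back into the better exit, and $u$ fails as well.

**Theorem 4.2.** *For every $0<\varepsilon\le1/4$ there is an SG with six unknown states, one of which has value at least $1-\varepsilon$, such that the algorithm of [1, Sec. 4.3] with precision $\varepsilon$ stops and returns less than $\varepsilon$ for that state.*

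*Proof.* Let $q=\varepsilon/8$. Maximizer owns $x,y$, and Minimizer owns $m,c,w_1,w_2$.

| State | Action $a$ | Action $b$ |
|---|---|---|
| $x$ | $y$ with $q^3$, otherwise $x$ | $\mathsf f$ with $q^4$, $\mathsf z$ with $q^3-q^4$, otherwise $x$ |
| $y$ | $m$ | $\mathsf z$ with $8q^3$, otherwise $w_1$ |
| $m$ | $x$ | $\mathsf f$ with $q^5$, otherwise $\mathsf z$ |
| $c$ | $\mathsf f$ with $q^3$, otherwise $c$ | $\mathsf f$ with $q$, otherwise $\mathsf z$ |
| $w_1$ | $w_2$ | none |
| $w_2$ | $\mathsf f$ with $q^2$, otherwise $x$ | none |

The only EC in $S^?$ is $\{x,y,m\}$, and its exits are $(x,b)$ and $(y,b)$. State $c$ is a timer that postpones the first decrease of $u$.

*The value.* Let Maximizer play $a$ in $x$ and $b$ in $y$. Then a play from $x$ is absorbed almost surely, and Minimizer makes no choice. The play ends in $\mathsf z$ with probability
$$\frac{8q^3}{8q^3+(1-8q^3)q^2}\le8q .$$
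Thus $V(x)\ge1-\varepsilon$.

*The timer.* Ignore the stopping test for now. Put $h_k=1-(1-q^3)^k$ for $k\ge0$, and $h_k=0$ for $k<0$. Note that $h_k-h_{k-3}\le3q^3$. Let $K$ be the first iteration in which $c$ plays $b$. For $k<K$, the pair of $c$ is $(h_k,1-h_k)$. In iteration $k\le K$, it compares $h_k+(1-h_k)l_{k-1}$ with $q$. Hence $K$ is finite and $h_{K-1}\le q$.

*The run.* We show by induction that every iteration $k\le K$ has these properties:

- It starts with $u_{k-1}=1$ and $l_{k-1}\le q^5$, and no state delays.
- State $x$ plays $b$, and so receives the pair $(qh_k,1-h_k)$.
- State $m$ plays $a$ if $k=1$, and $b$ otherwise.
- State $y$ plays $a$ if $k\le2$, and $b$ otherwise.

Since $u_{k-1}=1$, Maximizer compares actions by their *loss* $1-\mathsf{reach}-\mathsf{stay}$. In iteration $k$, the loss of $(x,b)$ is $(1-q)h_k$. The loss of $(y,b)$ is
$$8q^3+(1-8q^3)(1-q^2)(1-q)h_{k-3}\;\ge\;(1-q)h_{k-3}+6q^3\;>\;(1-q)h_k. \tag{4}$$
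Here we used $8q^3\le q^2$ and $h_{k-3}\le q$. So $(x,b)$ is the only selected exit.

At $m$, action $b$ has estimate $q^5$. Action $a$ has estimate 0 if $k=1$, and at least $qh_1=q^4$ afterwards. So $m$ plays as claimed.

Consequently, $(y,a)$ has loss 0 for $k\le2$ and loss $1-q^5$ afterwards. The loss of $(y,b)$ lies in $[8q^3,8q^3+q]$, so $y$ plays as claimed. The losses of $x$ and $y$ never decrease, so neither state delays.

Finally, let $k<K$. The ratio of $c$ is 1, so $u_k=1$. For $k=1$ the bounds are not updated, because $\mathsf{stay}^1(y)=1$. For $k\ge2$ the ratio of $m$ is $q^5$, so $l_k\le q^5$. This completes the induction.

*The output.* For $k<K$ we have $\mathsf{stay}^k(x)(u_k-l_k)\ge(1-q)(1-q^5)>2\varepsilon$, so the algorithm does not stop before iteration $K$. Since $c$ plays $b$ in iteration $K$, we have $h_K+q^5\ge q$. Hence $h_{K-3}\ge q/2$, and in particular $K>3$.

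After iteration $K$, the ratios of $x$, $c$ and $m$ are $q$, $q$ and $q^5$. Each of $y,w_1,w_2$ has $\mathsf{reach}\le q^2+qh_j$ and $1-\mathsf{stay}\ge h_j$ for some $j\ge K-3$. So all ratios are defined and at most $3q$.

State $x$ produces no decision value, because $\mathsf{stay}(x,b)\le\mathsf{stay}(x,a)$ throughout. The decision values of $y$ are 0 for $k\le2$ and negative afterwards. By (3), $u_K\le3q$. The algorithm therefore stops, and returns at most $3q<\varepsilon$ for $x$. ∎

*Remark.* One might instead compute the decision value of $x$ for its greedy action $a$. This gives $(q-\mathsf{reach}(y))/\mathsf{stay}(y)\le2q$, so the outcome is the same. All six values lie strictly between 0 and 1, so precomputing the states of value 0 or 1 does not help either.

### 4.2 A sound and optimal algorithm

We keep the two ingredients of [1], best exits and delays, and change how each is used. For soundness, a selected exit produces decision values against *all* exits it competed with. For speed, a state of *either* player delays exactly when its staying probability would increase.

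We first turn all states of value 0 into sinks. They can be found by graph search, and no value changes. From now on, $V>0$ on $S^?$.

#### 4.2.1 Selecting the actions

The following lemma is the principle behind deflating [9], stated without connectivity.

**Lemma 4.3.** *Let $\emptyset\ne T\subseteq S^?$, and suppose that every Minimizer state of $T$ has an action that does not leave $T$. Then $T$ has an exit, and every $s\in T$ satisfies $V(s)\le\max\{V(e): e\text{ is an exit of }T\}$.*

*Proof.* Let $\theta$ be this maximum, or 0 if there is no exit. Let $W$ equal $\min(V,\theta)$ on $T$ and $V$ elsewhere. Then $\mathcal BW\le\mathcal BV=V$. For $s\in T$, we have $W(s,a)\le\theta$ whenever $a$ does not leave $T$ or $(s,a)$ is an exit. Hence $\mathcal BW\le\theta$ on $T$. Together, $\mathcal BW\le W$, so $V\le\theta$ on $T$. As $V>0$ on $T$, an exit exists. ∎

Algorithm 1 removes the unknown states one at a time and proposes an action for each. It needs no EC decomposition.

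> **Algorithm 1.** Start with the initial pairs and $l_0=0$, $u_0=1$. Iteration $k+1$ is as follows.
>
> 1. Set $T\leftarrow S^?$. While $T\neq\emptyset$:
>    - If all actions of some $s\in T$ leave $T$, pick such an $s$ and let $C=\{(s,a):a\in\mathsf{Av}(s)\}$. Otherwise let $C$ be the set of exits of $T$.
>    - If $C$ belongs to Maximizer, choose $e=(s,a)\in C$ maximizing $\mathsf{est}^k_{u_k}(e)$. Otherwise choose it minimizing $\mathsf{est}^k_{l_k}(e)$.
>    - Record, for the owner of $s$, the decision value (2) of $e$ against every $e'\in C$ with $\mathsf{stay}^k(e')<\mathsf{stay}^k(e)$.
>    - Set $e_s\leftarrow e$ and $C_s\leftarrow C$, and remove $s$ from $T$.
> 2. Each $s\in S^?$ plays $e_s$ if $\mathsf{stay}^k(e_s)\le\mathsf{stay}^k(s)$, and delays otherwise.
> 3. If $\mathsf{stay}^{k+1}<1$ everywhere, update the bounds by (3), using all decision values recorded so far.
> 4. If precision $\varepsilon$ is reached, stop and return the midpoint estimates.

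By Lemma 4.3, $C$ is never empty. The proposals have two properties.

**(P1)** Every Maximizer state satisfies $V(s)\le\max_{e\in C_s}V(e)$, by the Bellman equation or by Lemma 4.3. For a Minimizer state, $C_s$ consists of all its actions.

**(P2)** Every non-empty $X\subseteq S^?$ contains a state whose proposal leaves $X$. Indeed, when the first state of $X$ is removed, we have $X\subseteq T$, and that state's proposal leaves $T$.

On Markov chains, no state delays and there are no decision values. The algorithm is then the SVI of [12] with initial bounds 0 and 1. In Example 4.1, comparing the two exits in iteration 2 gives the decision value $0.8$. This keeps the upper estimate of $x$ at $0.5$.

#### 4.2.2 Correctness

**Theorem 4.4.** *On every SG, Algorithm 1 produces a sound run. In particular, its output is within $\varepsilon$ of $V$.*

*Proof.* Let $M=\max_{s\in S^?}V(s)$. We prove by induction that
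$$I_k=[\max(M,d^u_k),\,u_k]\ \text{ is non-empty, and }\ V\le\mathsf{est}^k_b\ \text{ for all }b\in I_k. \tag{5}$$
This holds for $k=0$, since $\mathsf{est}^0_b=b$ on $S^?$.

Consider iteration $k+1$. A Maximizer proposal is optimal for $b=u_k$, so its decision values are at most $u_k$. Hence $J=[\max(M,d^u_{k+1}),u_k]$ is a non-empty subinterval of $I_k$. Fix $b\in J$.

For a Maximizer state $s$ and $e'\in C_s$, we have $\mathsf{est}^k_b(e_s)\ge\mathsf{est}^k_b(e')$. If $e'$ has smaller staying probability than $e_s$, this follows from $b\ge d^u_{k+1}$. Otherwise the difference of the two sides is non-increasing in $b$ and non-negative at $u_k$.

We can now check $V(s)\le\mathsf{est}^{k+1}_b(s)$ for each unknown state:

- If $s$ delays, this is the induction hypothesis.
- If Minimizer plays $e_s$, then $\mathsf{est}^k_b(e_s)\ge V(e_s)\ge V(s)$.
- If Maximizer plays $e_s$, then $\mathsf{est}^k_b(e_s)=\max_{e\in C_s}\mathsf{est}^k_b(e)\ge\max_{e\in C_s}V(e)\ge V(s)$ by (P1).

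It remains to show that $u_{k+1}\in J$. This is clear if the bounds are not updated, and it follows directly from (3) if $d^u_{k+1}\ge M$. Otherwise $M\in J$. A state $s$ of value $M$ then satisfies $M\le\mathsf{reach}^{k+1}(s)+M\,\mathsf{stay}^{k+1}(s)$. So $\rho^{k+1}(s)\ge M$, and (3) gives $u_{k+1}\ge M$. This proves (5).

For the lower estimate, use the interval $[l_k,\min(M',d^l_k)]$ with $M'=\min_{s\in S^?}V(s)$. A Minimizer proposal remains a minimizer over all actions of its state on the new interval, so $\mathsf{est}^k_b(e_s)\le\min_aV(s,a)=V(s)$. A Maximizer proposal satisfies $\mathsf{est}^k_b(e_s)\le V(e_s)\le V(s)$. The remaining steps are the same with the inequalities reversed.

Taking $b=u_k$ and $b=l_k$ gives (1). ∎

#### 4.2.3 Number of iterations

Let $R_{n,p}(k)$ be the probability that $k$ tosses of a coin with heads probability $p$ contain no $n$ consecutive heads.

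**Theorem 4.5.** *Consider an SG with $n$ unknown states whose positive transition probabilities are all at least $p$, where $0<p\le1/2$. Then Algorithm 1 satisfies $\mathsf{stay}^k\le R_{n,p}(k)$ for all $k$. For $0<\varepsilon<1$, it stops within $\lceil4p^{-n}\rceil\cdot\lceil\log_2(1/\varepsilon)\rceil$ iterations.*

*Proof.* The proposals may change in every iteration, so we track the staying probabilities in sorted order. Let $\theta_k(1)\le\dots\le\theta_k(n)$ be the numbers $\mathsf{stay}^k(s)$ for $s\in S^?$, and put $\theta_k(0)=0$. We claim that for $1\le i\le n$,
$$\theta_{k+1}(i)\le p\,\theta_k(i-1)+(1-p)\,\theta_k(n). \tag{6}$$

Let $A$ consist of the first $i-1$ states in the sorted order. By Step 2,
$$\mathsf{stay}^{k+1}(s)=\min\big(\mathsf{stay}^k(s),\mathsf{stay}^k(e_s)\big).$$
So the states of $A$ remain at or below $\theta_k(i-1)$, which is at most the right-hand side of (6). By (P2), some $s\in S^?\setminus A$ has a proposal that enters $A\cup F\cup Z$ with probability at least $p$. Its new staying probability is also at most the right-hand side of (6). We have found $i$ such states, which proves (6).

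With equality, (6) is the recurrence for the probability that $k$ tosses fail to complete a run of $n$ heads when $i$ more heads are currently needed. The initial values agree too. As the coefficients are non-negative, induction gives $\theta_k(n)\le R_{n,p}(k)$.

The expected waiting time for $n$ consecutive heads is $\sum_{i=1}^np^{-i}\le2p^{-n}$. For $N=\lceil4p^{-n}\rceil$, Markov's inequality gives $R_{n,p}(N)\le1/2$. Disjoint blocks of tosses are independent, so $R_{n,p}(jN)\le2^{-j}$. With $j=\lceil\log_2(1/\varepsilon)\rceil$, all staying probabilities are at most $\varepsilon$, and the algorithm stops. ∎

The bound $R_{n,p}(k)$ is exact. It is attained for every $k$ by the Markov chain that reaches the target after $n$ consecutive heads, which for $p=1/2$ is the extremal chain of [8]. So ECs do not worsen the worst-case staying probability at all.

**Corollary 4.6.** *Fix $0<p\le1/2$, and let $n\ge4$ and $0<\varepsilon\le1/12$. Among SGs with $n$ unknown states and positive transition probabilities at least $p$, the fastest sound run needs $\Theta(p^{-n}\log(1/\varepsilon))$ iterations in the worst case. Algorithm 1 achieves this bound.*

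*Proof.* The upper bound is Thms. 4.4 and 4.5. The lower bound is Thm. 3.2 with the actions quit deleted, so that all positive probabilities are at least $p$. ∎

## 5 Topological and other variants

The lower bound of Thm. 3.2 also applies to three natural refinements of SVI.

*Topological bounds.* The variant of [1, Sec. 6] gives each state bounds that cover only the unknown states reachable from it. In $H(n,p,\eta)$, every unknown state is reachable from every other. The bounds of $s_1$ must therefore still enclose $1/3$ and $2/3$, and the proof is unchanged.

*Gauss–Seidel updates.* A sweep over the states amounts to $n$ iterations, in each of which all but one state delay. So the number of sweeps is at least the bound of Thm. 3.2 divided by $n$.

*Randomized strategies.* Without ECs, the correctness proof in [1, Sec. 3] shows that the two strategies are best responses to each other, for the upper and the lower estimate respectively. Equilibria of this kind also occur in optimistic self-play [2]. One could search for such a pair directly, allow randomization and memory, and impose nothing at other states or shorter horizons. This does not help.

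**Proposition 5.1.** *Let $l\le1/3$ and $u\ge2/3$. Play $H(n,p,\eta)$ for $k$ steps from $s_1$, and let $\mathsf{reach}$ and $\mathsf{stay}$ be the probabilities of ending in $F$ and in $S^?$. Let $\sigma,\tau$ be randomized, history-dependent strategies. Suppose that $\sigma$ maximizes $\mathsf{reach}+u\cdot\mathsf{stay}$ against $\tau$, and that $\tau$ minimizes $\mathsf{reach}+l\cdot\mathsf{stay}$ against $\sigma$. Then $\mathsf{stay}\cdot(u-l)\ge\frac13(1-p^{n-3})^k$.*

*Proof.* If Maximizer never quits, the value of the current state is a submartingale, whatever Minimizer does. Since $u\ge V$ on $S^?$, Maximizer thereby secures at least $1/3$ after every history that ends in an unknown state. Quitting yields $1/3-\eta$. If $\sigma$ quit with positive probability against $\tau$, replacing each quit by go forever would be a strict improvement. So $\sigma$ almost surely does not quit, and by the dual argument neither does $\tau$. Hence $\mathsf{stay}=t_k(s_1)\ge(1-p^{n-3})^k$, as in the proof of Thm. 3.2. ∎

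## 6 Conclusion

SVI extends to all stochastic games, provided that decision values also compare the exits of different states. If delays keep the staying probability monotone, end components add nothing to its worst-case decay. For a fixed lower bound on the probabilities, the resulting iteration count is optimal among sound runs up to a constant factor.

What cannot be removed is the cost of reading both bounds off one pair of strategies. With two players, this cost can be exponential even when BVI needs four iterations. A method that combines the geometric series with the speed of BVI on all games must therefore go beyond Def. 2.1, for instance by using separate strategies for the two bounds.
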